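# FedMIX-P at Every Mixing Weight: The Exact Error Floor and Its Removal by Shared Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

FedMIX-P (Liu, 2026) lets each federated client mix its own preconditioner, with weight $\lambda$, into a shared one. Its nonconvex guarantee requires small effective drift, retains an error floor unless $\lambda\to0$, and leaves momentum and nonlinear updates open. We prove one stationarity bound that holds for every mixing weight, drift level, and momentum coefficient. Without momentum, it improves the dependence on the preconditioner condition number $\kappa$ and determines the worst-case floor exactly, including its constant. With the shared momentum buffer already present in the practical variants of FedMIX-P, a horizon-dependent coefficient removes the floor. The average squared gradient norm is then $O(\kappa R^{-1/2})$ for every fixed $\lambda\in[0,1]$, with no drift assumption. For $\lambda\ge1/2$ and unrestricted drift, lower bounds match our bound up to universal constants. We also prove convergence of the SOAP, Sophia, and Muon variants without bounded gradients.

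## 1 Introduction

Local preconditioning can make a communication round more productive, but it changes what the server averages. If clients apply operators $P_i$ to gradients $g_i$ with means $\bar P$ and $g$, then

$$\frac1N\sum_iP_ig_i=\bar Pg+\frac1N\sum_i(P_i-\bar P)(g_i-g).\tag{1}$$

The last term can be nonzero at a stationary point. FedMIX-P (Liu, 2026) shrinks its first factor by applying $(1-\lambda)P+\lambda P_i$, where $P$ is a shared reference.

Suppose that all operators have spectrum in $[m,M]$ and mean-squared drift at most $\bar D_P$. Put $\kappa=M/m$, and let $\tau=LMK\eta$ be the normalized stepsize of a round with $K$ local steps. In the notation of Section 4, the main theorem of Liu (2026) reads

$$\mathcal G_R\lesssim\frac{\kappa L\Delta}{\tau R}+\kappa\tau v+\kappa^2\tau^2B+\frac{\lambda^2\bar D_P}{m^2}B_\chi.\tag{2}$$

Here $\mathcal G_R$ is the average expected squared gradient norm, and $v,B,B_\chi$ measure noise and heterogeneity. The hypotheses of that theorem force $\tau\le1/(8\kappa)$ and $\lambda^2\bar D_P\le m^2/8$. With nonzero drift and heterogeneity, the bound vanishes only if $\lambda\to0$, which switches local adaptation off. The experiments of that paper use $\lambda=1/2$, and its conclusion poses the analysis of momentum-based and nonlinear updates as an open problem.

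We control both factors in (1). A sharp variance inequality handles the first. The second shrinks when the operators act on a momentum buffer that the server averages each round. Our contributions are the following.

- **A bound for every mixing weight.** Theorem 4.6 removes the small-drift condition. For the unchanged algorithm, it permits $\tau\le1/20$ independently of $\kappa$ and replaces $\kappa^2\tau^2B$ by $\kappa\tau^2B$. With shared momentum, it gives a vanishing bound at every fixed $\lambda$.
- **The exact floor and matching lower bounds.** The worst-case floor of the unchanged algorithm is exactly $\Phi B_\chi$, for an explicit $\Phi\le\lambda(\kappa-1)/4$. Theorem 4.8 proves this and gives a lower bound for every momentum coefficient.
- **Nonlinear updates.** Theorem 4.9 covers the SOAP, Sophia, and Muon variants specified by Liu (2026), with zero weight decay. It includes their clipping, Newton–Schulz iterations, and state aggregation.

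The table compares the tuned bounds, with $\epsilon_R=L\Delta/R$.

| Term | Liu (2026), small drift | Corollary 4.7, any drift |
|---|---|---|
| Sampling | $\kappa\sqrt{\epsilon_Rv}$ | $\kappa\sqrt{\epsilon_Rv}$ |
| Local steps | $\kappa^{4/3}\epsilon_R^{2/3}(\sigma_g^2+\sigma^2)^{1/3}$ | $\kappa\,\epsilon_R^{2/3}(\sigma_g^2+\sigma^2/K)^{1/3}$ |
| Optimization | $\kappa^2\epsilon_R$ | $\kappa\,\epsilon_R$ |
| Floor | $\lambda^2\bar D_PB_\chi/m^2$ | $0$ |

## 2 Related Work

**Bias from local adaptivity.** X. Chen et al. (2021) and J. Wang et al. (2021) showed that averaging locally adaptive updates can fail to reach the correct solution. Liu (2026) gives a two-client nonstationary fixed point for FedMIX-P. Our lower bounds borrow that example's device of returning the terminal state to the reference. Belilovsky et al. (2026) bound the one-step mismatch of Adam and SOAP replicas under Gaussian noise. M. Wang (2026) characterizes a different worst-case bias, caused by local steps on heterogeneous quadratics. We know of no earlier exact expression for the floor caused by client preconditioners.

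**Correcting the local update.** Mime (Karimireddy et al., 2020) freezes the optimizer state within a round. E. Chen et al. (2025) and Takezawa et al. (2025) add tracking corrections to adaptive and Muon updates. FedPAC (Liu et al., 2026) adds the previous global direction, and its analysis assumes that the preconditioner is Lipschitz in its state. Here clients keep no state between rounds, and their operators may change arbitrarily within the spectral bounds.

**Momentum and structured optimizers.** Averaging momentum buffers was analyzed by Yu et al. (2019), and Cheng et al. (2024) showed that shared momentum counters heterogeneity in unpreconditioned methods. The use of momentum to suppress the bias of a sample-dependent transformation is due to Cutkosky and Mehta (2020) and Guo et al. (2021) on one machine. Our tracking lemma adapts their argument. The closest federated result is that of Zhang and Gao (2025), who use averaged momentum for exact orthogonalization under full participation. We treat general operators under partial participation and obtain the sharp dependence on $\kappa$. Peng et al. (2026) control finite Newton–Schulz iterations on one machine through their scalar gain, as we do in Appendix A.3.

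## 3 The Unified Algorithm

### 3.1 Problem Setup

The objective is $f=\frac1N\sum_{i=1}^Nf_i$ on a Euclidean space. In round $r=0,\dots,R-1$, the server draws a uniform subset $\mathcal S_r$ of $S$ clients, independently of the past $\mathcal F_r$. At local step $k$, client $i$ observes

$$g_i^{r,k}=\nabla f_i(x_i^{r,k})+\varepsilon_i^{r,k}.$$

### 3.2 Federated Mixing with Shared Momentum

Fix $\eta>0$, $\lambda\in[0,1]$, and $\beta\in[0,1)$. Start from a deterministic $x^0$ and $z^0=0$. Each sampled client sets $(x_i^{r,0},z_i^{r,0},P_i^{r,0})=(x^r,z^r,P^r)$. For $k=0,\dots,K-1$, it computes

$$\begin{aligned}z_i^{r,k+1}&=\beta z_i^{r,k}+(1-\beta)g_i^{r,k},\\ H_i^{r,k}&=(1-\lambda)P^r+\lambda P_i^{r,k},\\ x_i^{r,k+1}&=x_i^{r,k}-\eta H_i^{r,k}z_i^{r,k+1}.\end{aligned}\tag{3}$$

For $k\ge1$, the operator $P_i^{r,k}$ may depend on the current mini-batch. The server averages the terminal models and buffers to obtain $x^{r+1}$ and $z^{r+1}$. It forms $P^{r+1}$ by any rule, for instance by averaging the $P_i^{r,K}$.

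For $\beta=0$, this is the algorithm of the main theorem of Liu (2026). For $\beta>0$, it uses the momentum protocol of that paper's practical variants, which exchanges one additional model-sized vector.

## 4 Theoretical Analysis

We use the assumptions of Liu (2026).

**Assumption 4.1 (Smoothness).** Each $f_i$ is $L$-smooth, and $f(x^0)-\inf f\le\Delta$ with $0<\Delta<\infty$.

**Assumption 4.2 (Gradient noise).** Reveal $\mathcal S_r$ and then the mini-batches in a fixed order. Given everything revealed before it, $\varepsilon_i^{r,k}$ has mean zero and second moment at most $\sigma^2$.

**Assumption 4.3 (Heterogeneity).** For all $x$, $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2$.

**Assumption 4.4 (Spectrum).** The operators $P^r$ and $P_i^{r,k}$ are symmetric with spectrum in $[m,M]$, where $m>0$. The reference $P^r$ is $\mathcal F_r$-measurable.

**Assumption 4.5 (Drift).** Almost surely, $\frac1{SK}\sum_{i\in\mathcal S_r}\sum_{k=1}^{K-1}\|P_i^{r,k}-P^r\|_{\rm op}^2\le\bar D_P$.

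The last assumption is automatic when $\bar D_P=(M-m)^2$. We call this case *unrestricted drift*.

**Notation.** Let $\mathcal G_R=\frac1R\sum_{r<R}\mathbb E\|\nabla f(x^r)\|^2$ and $\rho_S=\frac{N-S}{S(N-1)}$, with $\rho_S=0$ if $N=1$. Put

$$u=K\eta,\qquad \tau=LMu,\qquad \kappa=M/m,\qquad \alpha=1-\beta,\qquad a=1-\beta^K,$$

so that $\alpha\le a\le K\alpha$. Define

$$v=\frac{\sigma^2}{SK}+\rho_S\sigma_g^2,\quad B_\chi=\sigma_g^2+\chi\sigma^2,\quad \bar B=\sigma_g^2+\frac{\sigma^2}K,\quad W_\chi=a^2\sigma_g^2+\chi a\alpha\sigma^2,$$

and write $B=B_1$ and $W=W_1$. In general $\chi=1$. We may take $\chi=0$ if $\beta=0$ and every operator is predictable, meaning that it is fixed before its mini-batch is drawn. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

For $K\ge2$, let $\ell=\lambda(K-1)/K$ and $D=\min\{K\bar D_P/(K-1),(M-m)^2\}$. Define

$$\mathcal K=\{(p,h,s):\ p,h\in[m,M],\ \ 0\le s\le(h-m)(M-h),\ \ s+(h-p)^2\le D\},$$

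$$\Phi=\max_{(p,h,s)\in\mathcal K}\frac{\ell^2s}{((1-\ell)p+\ell h)^2},\qquad \Phi_\infty=\frac{\ell^2(\kappa-1)^2}{4(1+\ell(\kappa-1))}.\tag{4}$$

For $K=1$, set $\ell=D=\Phi=0$. Lemma A.1 shows that $\Phi$ lies between $\Psi/4$ and $\Psi$, where $\Psi=\min\{\ell^2D/m^2,\Phi_\infty\}$. Under unrestricted drift, $\Phi=\Phi_\infty$. In particular,

$$\Phi\le\min\{\lambda^2\bar D_P/m^2,\ \lambda(\kappa-1)/4\}.$$

**Theorem 4.6 (Convergence for every mixing weight).** Let Assumptions 4.1–4.5 hold, and let $\lambda\in[0,1]$, $\beta\in[0,1)$, and $\delta\in(0,1/2]$. If $\tau\le\delta a/10$, then

$$\boxed{\ \mathcal G_R\le\frac{12\kappa L\Delta}{\tau R}+16\kappa\tau v+\frac{40\kappa}{\delta}\bigl(\beta av+4\tau^2W\bigr)+(1+13\delta)\,\Phi W_\chi.\ }\tag{5}$$

At $\beta=0$ we have $a=1$ and $W_\chi=B_\chi$. Taking $\delta=1/2$ gives the improvement of (2) described in the introduction.

**Corollary 4.7 (No floor at fixed $\lambda$).** Under Assumptions 4.1–4.4, choose

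$$a=\min\Bigl\{\frac12,\Bigl(\frac{L\Delta}{vR}\Bigr)^{1/2},\Bigl(\frac{L\Delta}{\bar BR}\Bigr)^{1/3}\Bigr\},\qquad \beta=(1-a)^{1/K},\qquad \eta=\frac a{20LMK}.\tag{6}$$

Then, for every $\lambda\in[0,1]$ and $R\ge1$,

$$\mathcal G_R\lesssim\kappa\,\mathcal E_R,\qquad \mathcal E_R:=\sqrt{\frac{L\Delta v}R}+\Bigl(\frac{L\Delta}R\Bigr)^{2/3}\bar B^{1/3}+\frac{L\Delta}R.$$

An *instance* below consists of objectives, noise, and operators that satisfy the assumptions, in any dimension.

**Theorem 4.8 (Sharpness).** Let $K,N\ge2$ and $1\le S\le N$.

(a) For $\beta=0$ and either value of $\chi$,

$$\lim_{\eta\downarrow0}\ \sup_{\text{instances}}\ \limsup_{R\to\infty}\mathcal G_R=\Phi B_\chi.$$

The supremum allows any finite initial gap. For $\chi=0$, it is restricted to predictable operators.

(b) Let $\beta\in[0,1)$. If $\tau\le a$ or $R\ge10/a$, some instance with initial gap at most $\Delta$ satisfies

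$$\mathcal G_R\gtrsim\min\Bigl\{L\Delta,\ \frac{\kappa L\Delta}{\tau R}+\Phi(W+av)\Bigr\}.$$

(c) Let $\lambda\ge1/2$ and $\kappa\ge2$, with unrestricted drift. Then (5), with $\delta=1/2$ and $\chi=1$, is tight up to a universal constant whenever its right side is at most $L\Delta$. Moreover, every choice of $(\eta,\beta)$ with $\tau\le a$ has worst-case error $\gtrsim\min\{L\Delta,\kappa\mathcal E_R\}$.

The last theorem concerns the optimizer-specific updates, which are restated in Appendix A.3.

**Theorem 4.9 (SOAP, Sophia, and Muon).** Let Assumptions 4.1–4.3 hold. For Sophia, assume also that each curvature estimate has conditional expected $\ell_\infty$ norm at most $C_H$. Run any of the three variants with zero weight decay, model averaging, any $\lambda\in[0,1]$, and the parameters (6), with $M$ as in Appendix A.3. Then $\mathcal N_R=\frac1R\sum_{r<R}\mathbb E\|\nabla f(x^r)\|$ satisfies

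$$\mathcal N_R^2\le C\,(1+\sqrt B+\mathcal E_R)\,\mathcal E_R=O(R^{-1/2}).$$

The constant $C$ depends only on the damping, the second-moment coefficient, the Sophia scale and $C_H$, the Newton–Schulz depth, and the extreme block scales.

**Interpretation.** The aggregation bias is the product of a geometric factor $\Phi$ and a statistical factor $W_\chi$. Mixing reduces the first and momentum reduces the second. For example, take $K=50$, $\lambda=1/2$, $\kappa=100$, and unrestricted drift. The exact floor without momentum is about $11.9B_\chi$. The last term of (2) would be about $2450B_\chi$, and the hypotheses of (2) fail. Part (b) of Theorem 4.8 shows that a fixed $\beta<1$ also leaves a floor whenever $\Phi B>0$. The dependence of $\beta$ on the horizon is therefore necessary.

**Scope of the comparison.** The lower bounds concern the family (3), in the stated stepsize ranges. They do not apply to other algorithms, such as those that remove $\sigma_g$ with persistent control variates. Theorem 4.9 bounds the expected gradient norm, which is weaker than bounding its second moment, and its constant grows as the damping decreases.

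## 5 Conclusion

Without momentum, the worst-case floor of FedMIX-P is exactly $\Phi B_\chi$. With a suitably tuned shared momentum buffer, the method converges at every mixing weight and every drift level. The same mechanism yields convergence of its SOAP, Sophia, and Muon variants. Decoupled weight decay and the sharp constants for those three variants remain open.

## A Convergence of FedMIX-P

### A.1 Upper bounds

Write $\mathbb E_r=\mathbb E[\cdot\mid\mathcal F_r]$. Let $\operatorname{av}$ denote the average over $i\in\mathcal S_r$ and $0\le k<K$, and let $\operatorname{av}'$ omit $k=0$. Put

$$\mathbf E[Y]=\frac1R\sum_{r<R}\mathbb E\operatorname{av}Y,\qquad |Y|=(\mathbf E\|Y\|^2)^{1/2}.$$

Thus $|\cdot|$ is an $L^2$ norm. All norms below are finite, by induction over the steps, because the operators are bounded and the gradients are Lipschitz.

Without a client index, $g=g^r$ means $\nabla f(x^r)$. Set $\zeta_i=\nabla f_i(x^r)-g$ and $e^r=z^r-g^r$. Let $d_i^{r,k}=H_i^{r,k}z_i^{r,k+1}$ and $\bar d^r=\operatorname{av}d$, so that $x^{r+1}=x^r-u\bar d^r$. Unrolling (3) gives

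$$z_i^{r,k+1}=g+\xi_i^k+q_i^k,\qquad q_i^k=\beta^{k+1}e^r+b_i^k,\tag{7}$$

where

$$\xi_i^k=\sum_{j\le k}\alpha\beta^{k-j}(\zeta_i+\varepsilon_i^{r,j}),\qquad b_i^k=\sum_{j\le k}\alpha\beta^{k-j}\bigl(\nabla f_i(x_i^{r,j})-\nabla f_i(x^r)\bigr).$$

Finally, define

$$A=\mathbf E\langle g,Hg\rangle,\qquad \Gamma=-\mathbf E\langle Hg,\xi\rangle,\qquad X=\sqrt{A/M},\qquad Q=|q|.$$

**Lemma A.1 (The geometric constant).** We have $\Psi/4\le\Phi\le\Psi$ and $\ell^2D\le4mM\Phi$. Under unrestricted drift, $\Phi=\Phi_\infty$. Moreover, there is $c\ge m/2$ such that every $(p,h,s)\in\mathcal K$, with $\mu=(1-\ell)p+\ell h$, satisfies

$$\mu\ge c,\qquad \ell^2s\le4c\Phi(\mu-c).\tag{8}$$

*Proof.* Let $w=M-m$. The size estimates are trivial if $\ell w=0$. Otherwise, consider

$$\varphi(y)=\frac{\ell^2y(w-y)}{(m+\ell y)^2},\qquad 0\le y\le w.$$

Its maximum is $\Phi_\infty$, attained at $y_*=mw/(2m+\ell w)$. The ratio in (4) is at most $\varphi(h-m)$ and at most $\ell^2D/m^2$. Hence $\Phi\le\Psi$.

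The point $(m,m+y,y(w-y))$ belongs to $\mathcal K$ when $yw\le D$. If $y_*w\le D$, which includes unrestricted drift, then $\Phi=\Phi_\infty\ge\ell^2D/(4mM)$. Otherwise $D/w<y_*$, and

$$\Phi\ge\varphi(D/w)\ge\ell^2D\,\frac{1-y_*/w}{(m+\ell y_*)^2}=\ell^2D\,\frac{2m+\ell w}{4m^2(m+\ell w)}\ge\frac{\ell^2D}{4m^2}.$$

If $\Phi=0$, then (8) holds with $c=m/2$. Otherwise, let $(p_*,h_*,s_*)$ attain (4) and take $c=\mu_*/2$. This point minimizes $\Phi\mu^2-\ell^2s$ over the convex set $\mathcal K$, with value zero. First-order optimality gives

$$\ell^2s\le\ell^2s_*+2\Phi\mu_*(\mu-\mu_*)=4c\Phi(\mu-c).$$

This also forces $\mu\ge c$. ∎

**Lemma A.2 (Fresh noise).** For every $k$,

$$\mathbb E_r\frac1S\sum_i\xi_i^k=0,\qquad \mathbb E_r\frac1S\sum_i\|\xi_i^k\|^2\le W.$$

With $n^r=\frac1S\sum_i\xi_i^{K-1}$, we also have

$$\mathbb E_r\|n^r\|^2\le a^2\rho_S\sigma_g^2+\frac{a\alpha\sigma^2}S,\qquad \mathbb E_r\|\operatorname{av}\xi\|^2\le a^2v.$$

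*Proof.* Under sampling without replacement, $\frac1S\sum_i\zeta_i$ has mean zero and second moment at most $\rho_S\sigma_g^2$. Given $\mathcal F_r$ and $\mathcal S_r$, the $\varepsilon_i^{r,j}$ are centered and pairwise orthogonal. The weights $\alpha\beta^j$, $0\le j<K$, sum to $a$, and their squares sum to at most $a\alpha$. This proves the first three claims. In $\operatorname{av}\xi$, the sample mean of the $\zeta_i$ has coefficient at most $a$, and each $\varepsilon_i^{r,j}$ has coefficient at most $a/(SK)$. This proves the last claim. ∎

**Lemma A.3 (Local displacement and momentum tracking).** For every stepsize,

$$Q\le\sqrt{\frac{2L\Delta}{aR}}+\sqrt{\beta av}+2Lu|d|+\frac{Lu}a|\bar d|.$$

*Proof.* By Cauchy–Schwarz, for every $j\le K$,

$$\|x_i^{r,j}-x^r\|^2\le\frac{u^2}K\sum_{k<K}\|d_i^{r,k}\|^2.\tag{9}$$

Smoothness then gives $|b|\le aLu|d|$. The same bound holds for $\hat b^r=\frac1S\sum_ib_i^{K-1}$. Averaging (7) over clients at $k=K-1$ yields

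$$e^{r+1}=(1-a)e^r+n^r+(\hat b^r+g^r-g^{r+1}).$$

Unroll this recursion and bound its three parts. For the initial part, use $\|e^0\|^2=\|g^0\|^2\le2L\Delta$ and $\sum_j(1-a)^{2j}\le1/a$. The $n^r$ are martingale differences, so their weighted variances add. The last part is a convolution with a kernel of $\ell^1$ norm at most $1/a$, and $\|g^r-g^{r+1}\|\le Lu\|\bar d^r\|$. Therefore

$$|e|\le\sqrt{\frac{2L\Delta}{aR}}+\sqrt{a\rho_S\sigma_g^2+\frac{\alpha\sigma^2}S}+Lu|d|+\frac{Lu}a|\bar d|.\tag{10}$$

Now $Q\le\sqrt\omega\,|e|+|b|$, where

$$\omega=\frac1K\sum_{k=1}^K\beta^{2k}\le\frac{\beta a}{K\alpha}\le\beta.$$

These two bounds give $\omega(a\rho_S\sigma_g^2+\alpha\sigma^2/S)\le\beta av$, and the claim follows. ∎

**Lemma A.4 (Direction bias and noise).** With $c$ from Lemma A.1 and any $\delta\in(0,1)$,

$$\Gamma\le(1-\delta)(A-c\,\mathcal G_R)+\frac{c\Phi W_\chi}{1-\delta},\qquad |\operatorname{av}H\xi|\le Ma\sqrt v+\ell\sqrt{DW_\chi}.$$

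*Proof.* If $K=1$, then $H=P^r$ and $\Gamma=0$, and both claims follow from Lemma A.2. Let $K\ge2$, and first take $\chi=1$. Assumptions 4.4 and 4.5 give $\operatorname{av}'\|P_i^{r,k}-P^r\|_{\rm op}^2\le D$.

Condition on $\mathcal F_r$. Rounds with $g=0$ contribute nothing to $\Gamma$, so assume $g\ne0$ and put $\hat g=g/\|g\|$. Write $\mathbb E'=\mathbb E_r\operatorname{av}'$ and set

$$y=P_i^{r,k}\hat g,\quad \bar y=\mathbb E'y,\quad p=\langle\hat g,P^r\hat g\rangle,\quad h=\langle\hat g,\bar y\rangle,\quad s=\mathbb E'\|y-\bar y\|^2.$$

We check that $(p,h,s)\in\mathcal K$, following the argument of Bhatia and Davis (2000). Every admissible operator satisfies $P^2\preceq(M+m)P-MmI$, and $\|\bar y\|\ge h$. Hence

$$s\le(M+m)h-Mm-h^2=(h-m)(M-h).$$

Also,

$$D\ge\mathbb E'\|y-P^r\hat g\|^2=s+\|\bar y-P^r\hat g\|^2\ge s+(h-p)^2.$$

Since $H_i^{r,0}=P^r$, we have $\mathbb E_r\operatorname{av}\langle g,Hg\rangle=\mu\|g\|^2$. Lemma A.2, Cauchy–Schwarz, and (8) give

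$$\begin{aligned}-\mathbb E_r\operatorname{av}\langle Hg,\xi\rangle&=-\ell\|g\|\,\mathbb E'\langle y-\bar y,\xi\rangle\le\|g\|\sqrt{\ell^2sW}\\&\le2\sqrt{c\Phi W(\mu-c)\|g\|^2}\le(1-\delta)(\mu-c)\|g\|^2+\frac{c\Phi W}{1-\delta}.\end{aligned}$$

Averaging over rounds proves the first claim. For the second, write

$$\operatorname{av}H\xi=P^r\operatorname{av}\xi+\ell\operatorname{av}'(P_i^{r,k}-P^r)\xi.$$

The last average has squared norm at most $D\operatorname{av}'\|\xi\|^2$, and Lemma A.2 applies.

If $\chi=0$, then $a=1$ and $\xi=\zeta+\varepsilon$. Predictability gives $\mathbf E\langle Hg,\varepsilon\rangle=0$, so the first argument applies with $\zeta$ and $\sigma_g^2$ in place of $\xi$ and $W$. For the second claim, use

$$\operatorname{av}H\xi=(P^r\operatorname{av}\zeta+\operatorname{av}H\varepsilon)+\ell\operatorname{av}'(P_i^{r,k}-P^r)\zeta.$$

By martingale orthogonality, the term in parentheses has second moment at most $M^2v$. ∎

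**Lemma A.5 (Descent).** Assume only that the applied operators are symmetric with $0\preceq H\preceq MI$. Let $\delta\in(0,1/2]$, $t=\tau/a\le\delta/10$, and $|\operatorname{av}H\xi|\le MZ$. Put

$$F=\sqrt{2L\Delta/(aR)}+\sqrt{\beta av}+2\tau\sqrt W+tZ.$$

Then $Q\le1.2F+0.36\,\delta X$, and

$$(1-\delta)X^2\le\frac\Gamma M+\frac{L\Delta}{\tau R}+\frac{2F^2}\delta+\frac32\tau Z^2.\tag{11}$$

*Proof.* Since $H^2\preceq MH$, we have $|Hg|\le MX$. Thus (7) gives

$$|d|\le M(X+\sqrt W+Q),\qquad |\bar d|\le M(X+Z+Q).\tag{12}$$

Insert these bounds in Lemma A.3. As $\tau\le t$, we get $Q\le F+3tX+3tQ$. Since $3t\le0.3\delta\le0.15$, the bound on $Q$ follows.

Summing the smoothness inequality over rounds gives

$$\mathbf E\langle g,d\rangle\le\frac\Delta{uR}+\frac{Lu}2|\bar d|^2.$$

By (7), the left side is at least $MX^2-\Gamma-MXQ$. Hence

$$X^2\le\frac\Gamma M+\frac{L\Delta}{\tau R}+XQ+\frac32\tau(X^2+Z^2+Q^2).$$

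The bound on $Q$ implies $XQ\le0.72\,\delta X^2+F^2/\delta$ and $Q^2\le2.88F^2+0.07X^2$. Since $\frac32\tau\le0.15\delta$,

$$XQ+\tfrac32\tau(X^2+Q^2)\le\delta X^2+2F^2/\delta.$$

This proves (11). ∎

**Proof of Theorem 4.6.** By Lemma A.4, we may take $Z=a\sqrt v+Y$ with $Y=\ell\sqrt{DW_\chi}/M$. Insert the bound on $\Gamma$ into (11). The terms in $A=MX^2$ cancel. Since $(1-\delta)c\ge m/4$,

$$\mathcal G_R\le\frac{\Phi W_\chi}{(1-\delta)^2}+4\kappa\Bigl[\frac{L\Delta}{\tau R}+\frac{2F^2}\delta+\frac32\tau Z^2\Bigr].$$

We have $Z^2\le2v+2Y^2$ and

$$F^2\le5\Bigl[\frac{2L\Delta}{aR}+\beta av+4\tau^2W+\tau^2v+t^2Y^2\Bigr].$$

Using $\tau\le t\le\delta/10$, the bracket in the bound on $\mathcal G_R$ is at most

$$\frac{3L\Delta}{\tau R}+4\tau v+\frac{10\beta av+40\tau^2W}\delta+0.4\,\delta Y^2.$$

Lemma A.1 gives $\kappa Y^2\le4\Phi W_\chi$. Together with $(1-\delta)^{-2}\le1+6\delta$, this yields (5). ∎

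**Proof of Corollary 4.7.** Since $a\le1/2$, we have $\alpha\le-\ln(1-a)/K\le2a/K$. Hence $W\le2a^2\bar B$. Apply (5) with unrestricted drift, $\delta=1/2$, $\tau=a/20$, and $\Phi\le\kappa/4$:

$$\mathcal G_R\lesssim\kappa\Bigl(\frac{L\Delta}{aR}+av+a^2\bar B\Bigr).$$

Under (6), each term in parentheses is $\lesssim\mathcal E_R$. ∎

### A.2 Lower bounds: proof of Theorem 4.8

**The construction.** For $\gamma,\theta\ge0$, let $\phi$ have derivative

$$\phi'(y)=\min\{\gamma,\max\{0,\gamma+L(y+\theta)\}\}.$$

This function is $L$-smooth, has slope $\gamma$ on $[-\theta,\infty)$, and satisfies $\phi(0)-\inf\phi=\theta\gamma+\gamma^2/(2L)$. Unless stated otherwise, take $\theta=\gamma/L$.

Write $x=(x_\parallel,x_\perp)\in\mathbb R\times\mathbb R^{N+1}$, and let $\mathbf e_1,\dots,\mathbf e_{N+1}$ be the standard basis of the second factor. Set $x^0=0$ and

$$f_i(x)=\phi(x_\parallel)+\langle\zeta_i,x_\perp\rangle,\qquad \zeta_i=\sigma_g\sqrt{\tfrac N{N-1}}\Bigl(\mathbf e_i-\frac1N\sum_{j\le N}\mathbf e_j\Bigr).$$

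Then $f(x)=\phi(x_\parallel)$ and $\|\zeta_i\|=\sigma_g$. Every average of $S$ distinct $\zeta_i$ has squared norm $\rho_S\sigma_g^2$. The gradient noise is $\pm\sigma\mathbf e_{N+1}$, with independent fair signs.

For a scalar $y$ and a vector $w$, the symmetric matrix

$$J(y,w)=\begin{pmatrix}y&-w^\top\\-w&-yI\end{pmatrix}$$

has operator norm $\sqrt{y^2+\|w\|^2}$. Let $(p_*,h_*,s_*)$ attain (4), and put $\bar m=(M+m)/2$. For unit vectors $w=w_i^{r,k}$, define

$$P^r=P_i^{r,0}=P_i^{r,K}=\bar mI+J(p_*-\bar m,0),$$

$$P_i^{r,k}=\bar mI+J(h_*-\bar m,\sqrt{s_*}\,w),\qquad 1\le k<K.$$

Assumption 4.4 holds because $(h_*-\bar m)^2+s_*\le(M-m)^2/4$. Assumption 4.5 holds because $(h_*-p_*)^2+s_*\le D$. The terminal states average to $P^r$, so the original reference update of FedMIX-P is respected.

For $\chi=1$, choose $w$ in the direction of $(z_i^{r,k+1})_\perp$. For $\chi=0$, choose it in the direction of $\zeta_i$, which makes the operators predictable. The direction of a zero vector is arbitrary. The first coordinate of $d_i^{r,k}$ is $p_*z_\parallel$ for $k=0$. For $k\ge1$, it is

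$$((1-\lambda)p_*+\lambda h_*)z_\parallel-\lambda\sqrt{s_*}\,\langle w,z_\perp\rangle.\tag{13}$$

We will use $\ell\sqrt{s_*}=\mu_*\sqrt\Phi$, where $\mu_*=(1-\ell)p_*+\ell h_*$.

**Part (a).** The upper bound follows from (5) with $\delta=10\tau$, by letting $R\to\infty$ and then $\eta\to0$.

For the lower bound, take $\gamma^2=\Phi B_\chi$ and $\eta\le1/(LM)$. Since $\beta=0$, we have $\langle w,z_\perp\rangle=\sqrt{B_\chi}$ at every step. As long as $x_\parallel\ge-\theta$, the first coordinates of each client's $K$ directions average to $\mu_*(\gamma-\sqrt{\Phi B_\chi})=0$. The first step moves $x_\parallel$ from $0$ to $-\eta p_*\gamma\ge-\theta$. The remaining $K-1$ equal steps therefore return it to $0$. Thus $\|\nabla f(x^r)\|^2=\Phi B_\chi$ in every round, on every sample path.

**Part (b).** First use one dimension, identical clients $f_i=\phi$, no noise, and all operators equal to $m$. Take $\theta=umR\gamma$ and $\gamma^2=\Delta/(umR+1/(2L))$. The buffer stays in $[0,\gamma]$, so no iterate leaves $[-\theta,0]$. Hence

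$$\mathcal G_R=\gamma^2\gtrsim\min\{L\Delta,\kappa L\Delta/(\tau R)\}.$$

If $\tau\le a$ and $R<10/a$, this is $\gtrsim L\Delta$ and we are done. It remains to find, for $R\ge10/a$, an instance with $\mathcal G_R\gtrsim\min\{L\Delta,\Phi\Sigma\}$, where $\Sigma=W+av$. The worse of the two instances then proves the claim.

Use the construction with $\chi=1$ and $\gamma^2=\min\{2L\Delta/3,\Phi\Sigma/48^2\}$. Its initial gap is at most $\Delta$. Put

$$U_r=\operatorname{av}'\|(z_i^{r,k+1})_\perp\|,\qquad T_r=\sum_{j<r}U_j.$$

Since $0\le z_\parallel\le\gamma$ throughout, (13) gives

$$x^r_\parallel\ge u\mu_*(\sqrt\Phi\,T_r-r\gamma).\tag{14}$$

*Moment comparison.* List each sample of clients in uniformly random order, and index the noise signs by position in the list. At a fixed position and step, $z_\perp$ is a sum $\sum_jY_j$ of independent centered vectors with deterministic norms. They are multiples of past sample means of the $\zeta_i$, of the current client's $\zeta_i$, and of the noises. Therefore

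$$\operatorname{Var}\|z_\perp\|^2=4\sum_{j<l}\mathbb E\langle Y_j,Y_l\rangle^2\le2(\mathbb E\|z_\perp\|^2)^2.$$

Hölder's inequality now gives $(\mathbb E\|z_\perp\|^2)^{1/2}\le\sqrt3\,\mathbb E\|z_\perp\|$. By Minkowski's inequality, $\mathbb ET_r^2\le3(\mathbb ET_r)^2$. The Paley–Zygmund inequality yields

$$\Pr(T_r\ge\tfrac12\mathbb ET_r)\ge\tfrac1{12}.\tag{15}$$

*Size of the second moment.* We have $z_\perp=\beta^{k+1}z^r_\perp+\xi_i^k$, a sum of two independent centered terms. At least half of the indices $1\le k<K$ satisfy $k+1\ge K/2$. For these indices,

$$1-\beta^{k+1}\ge a/2,\qquad \sum_{j\le k}\alpha^2\beta^{2j}\ge a\alpha/2,$$

so $\mathbb E\|\xi_i^k\|^2\ge W/4$.

If $a\ge1/2$, then $W\ge a^2\bar B\ge av/2$, so $W/4\ge\Sigma/12$. Suppose instead that $a<1/2$. Here $z_\perp^{r+1}=(1-a)z_\perp^r+n^r$, and Cauchy–Schwarz on the weights gives $\mathbb E\|n^r\|^2\ge a^2v$. For $r\ge1/a$, it follows that

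$$\beta^{2(k+1)}\mathbb E\|z^r_\perp\|^2\ge\frac14\,a^2v\,\frac{1-e^{-2}}{2a}\ge\frac{av}{10}.$$

In both cases $\mathbb E\|z_\perp\|^2\ge\Sigma/12$ at these indices. Hence $\mathbb EU_r\ge\sqrt\Sigma/12$ for $r\ge1/a$.

*Conclusion.* For $r\ge4/a$, we obtain $\mathbb ET_r\ge r\sqrt\Sigma/24$. By (14) and (15), $x_\parallel^r\ge0$ with probability at least $1/12$, and on this event $\|\nabla f(x^r)\|=\gamma$. When $R\ge10/a$, at least half of the rounds satisfy $r\ge4/a$. Thus $\mathcal G_R\ge\gamma^2/24$.

**Part (c).** Here $y=\ell(\kappa-1)\ge\kappa/8\ge1/4$, so

$$\Phi=\frac{y^2}{4(1+y)}\ge\frac\kappa{160}.$$

For $\tau\le a/20$, the right side of (5) is $\lesssim\kappa(L\Delta/(\tau R)+av+W)$, which part (b) matches up to the truncation at $L\Delta$. For any $\tau\le a$, use $W\ge a^2\bar B$, $a\le1$, and the AM–GM inequality:

$$\frac{L\Delta}{\tau R}+av+W\ge\frac{L\Delta}{aR}+av+a^2\bar B\gtrsim\mathcal E_R.$$

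Part (b) now gives the last claim. ∎

### A.3 Optimizer-specific implementations: proof of Theorem 4.9

We restate the variants of Liu (2026). All three update and average the buffer $z$ as in (3). Each client also starts from the server's optimizer state and keeps a frozen copy, marked "ref". Let $\epsilon>0$ be the damping and $\beta_2\in[0,1)$ the second-moment coefficient. For SOAP and Muon, the parameters consist of matrix blocks.

**SOAP.** A block stores orthogonal matrices $Q_L,Q_R$ and an entrywise nonnegative matrix $V$, initially zero. They define

$$\mathcal P(z)=Q_L\bigl[(Q_L^\top zQ_R)\oslash(\sqrt V+\epsilon)\bigr]Q_R^\top.$$

The direction is $(1-\lambda)\mathcal P_{\rm ref}(z)+\lambda\mathcal P_i(z)$. After a step with gradient block $G$, the client sets $V\leftarrow\beta_2V+(1-\beta_2)(Q_L^\top GQ_R)^{\odot2}$. A change of bases replaces $V$ by $(O\odot O)V(O'\odot O')$, with $O,O'$ orthogonal. The server moves the clients' matrices $V$ to common bases and averages them. The choice of bases plays no role below. Take $M=1/\epsilon$.

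**Sophia.** The curvature vector $\mathsf h$ starts at zero. It receives exponential-moving-average updates from curvature estimates at fixed steps and is averaged by the server. With scale $\rho>0$ and $\pi(\mathsf h)=1\oslash\max\{\rho\mathsf h,\epsilon\}$, the direction is

$$\operatorname{clip}(\bar\pi\odot z,-1,1),\qquad \bar\pi=(1-\lambda)\pi(\mathsf h_{\rm ref})+\lambda\pi(\mathsf h_i).$$

Take $M=1/\epsilon$.

**Muon.** Let $\operatorname{NS}(z)$ be the result of $n$ iterations $Y\leftarrow\frac12(3I-YY^\top)Y$ from $z/(\|z\|_F+\epsilon)$. On a block with scale $c_j\in[c_{\min},c_{\max}]$, where $c_{\min}>0$, the direction is

$$c_j\bigl[(1-\lambda)\operatorname{NS}(\tilde z)+\lambda\operatorname{NS}(z)\bigr],\qquad \tilde z=\beta z^r+\alpha g_i^{r,k}.$$

Take $M=c_{\max}(3/2)^n/\epsilon$.

**Step 1: operator form.** Each direction, or each of Muon's two branches, equals $Hz$ for its input $z$ and a symmetric $H$ with $\Lambda^{-1}I\preceq H\preceq MI$. The random variable $\Lambda$ is as follows.

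- For SOAP, $\mathcal P$ is self-adjoint with eigenvalues $1/(\sqrt{V_{jl}}+\epsilon)$. Let $\nu$ be the sum of the entries of $V$ over all blocks. Take $\Lambda=\epsilon+\sqrt{\nu_{\rm ref}}+\sqrt{\nu_i}$.
- For Sophia, $H$ is diagonal with entries $\min\{\bar\pi_j,1/|z_j|\}$. Take $\Lambda=\epsilon+\rho\|\mathsf h_{\rm ref}\|_\infty+\rho\|\mathsf h_i\|_\infty+\|z\|$.
- For Muon, an iteration preserves singular vectors. It keeps the singular values in $[0,1]$ and multiplies each by a factor in $[1,3/2]$. Hence $\operatorname{NS}(z)=Tz/(\|z\|_F+\epsilon)$ for a symmetric $T$ with $I\preceq T\preceq(3/2)^nI$. Take $\Lambda=(\epsilon+\|z\|)/c_{\min}$.

**Step 2: weighted stationarity.** For Muon, let $\operatorname{av}$ and $\mathbf E$ also average over the two branches, with weights $1-\lambda$ and $\lambda$. The reference input has the form $g+\xi+q$, with

$$\xi=\alpha(\zeta_i+\varepsilon_i^{r,k}),\qquad q=\beta e^r+b,\qquad b=\alpha\bigl(\nabla f_i(x_i^{r,k})-\nabla f_i(x^r)\bigr).$$

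By convexity, (9) holds with $\|d_i^{r,k}\|^2$ averaged over the branches. Since $\alpha\le a$, we still have $|\xi|^2\le W$, $|b|\le aLu|d|$, and (10). Now use $Q\le|e|+|b|$ and $\alpha\le2a/K$. Lemmas A.3 and A.5 follow for all three variants, with $\sqrt{2av}$ in place of $\sqrt{\beta av}$.

Apply Lemma A.5 with $\delta=1/2$ and $Z=\sqrt W$. We have $\Gamma/M\le X\sqrt W\le X^2/4+W$. Under (6), each of $W$, $F^2$, and $L\Delta/(\tau R)$ is $\lesssim\mathcal E_R$. Hence $X^2+Q^2\lesssim\mathcal E_R$, and (7) and (12) give

$$A\lesssim M\mathcal E_R,\qquad |z-g|+Lu|d|\lesssim\sqrt{\mathcal E_R}.\tag{16}$$

**Step 3: the mean of $\Lambda$.** We claim that

$$\mathbf E\Lambda\le C\bigl(1+\sqrt B+\sqrt{\mathcal E_R}+\mathcal N_R\bigr).\tag{17}$$

For Muon, this follows from $\mathbf E\|z\|\le\mathcal N_R+|z-g|$. For Sophia, each $\mathsf h$ is a combination of curvature estimates with fixed nonnegative weights of total at most one. Thus $\mathbf E\|\mathsf h\|_\infty\le C_H$, and (17) follows in the same way.

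For SOAP, the matrices $O\odot O$ and $O'\odot O'$ are doubly stochastic, so changes of bases preserve $\nu$. Hence $\nu$ is a moving average of the values $\|g_i^{t,j}\|^2$, averaged over clients after each round. In round $r$, write either $\nu_{\rm ref}$ or $\nu_i$ as $\sum_{t\le r}\nu^{(t)}$, where $\nu^{(t)}$ collects the terms from round $t$. Their total weight is at most $\omega_t$, with $\omega_r=1$ and $\omega_t=\beta_2^{r-1-t}$ for $t<r$.

Put $D_t^2=\mathbb E\operatorname{av}\|d_i^{t,k}\|^2$. By (9), for every $j$,

$$\Bigl(\mathbb E\frac1S\sum_i\|g_i^{t,j}-g^t\|^2\Bigr)^{1/2}\le\sqrt B+LuD_t.$$

The triangle inequality in weighted $\ell^2$ and Jensen's inequality give

$$\mathbb E\operatorname{av}\sqrt{\nu^{(t)}}\le\sqrt{\omega_t}\,\bigl(\mathbb E\|g^t\|+\sqrt B+LuD_t\bigr).$$

Use $\sqrt\nu\le\sum_t\sqrt{\nu^{(t)}}$ and average over $r$:

$$\mathbf E\sqrt\nu\le\Bigl(1+\frac1{1-\sqrt{\beta_2}}\Bigr)\bigl(\mathcal N_R+\sqrt B+Lu|d|\bigr).$$

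With (16), this proves (17).

**Step 4: removing the weight.** As in analyses of AdaGrad (Ward et al., 2020), we separate the gradient from its random scaling. Cauchy–Schwarz gives

$$\mathcal N_R^2\le\mathbf E\bigl[\|g\|^2/\Lambda\bigr]\,\mathbf E\Lambda\le A\,\mathbf E\Lambda\le C\mathcal E_R\bigl(1+\sqrt B+\sqrt{\mathcal E_R}+\mathcal N_R\bigr).$$

Finally, use $C\mathcal E_R\mathcal N_R\le\frac12\mathcal N_R^2+\frac12C^2\mathcal E_R^2$ and $\sqrt{\mathcal E_R}\le1+\mathcal E_R$, and enlarge $C$. ∎
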